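# Nonlinear Sketches, Reversible Walks, and the Price of the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

We study distance sketches whose estimator is required to be a *metric*. The sketching map is arbitrary, and need not be linear or continuous. The size $k$ of a sketch is the doubling dimension of the sketch space, so our lower bounds cover all $k$-bit sketches and all $k$-dimensional normed targets. Each distance may be estimated wrongly with probability $\delta$. Our results are as follows.

—For $l_1^n$ and distortion $1+\epsilon\le 2$, the smallest size satisfies $\log k=\Theta(\min\{\log n,\ \delta^{-1}\log(2/\epsilon)\})$, provided $n$ and $1/\delta$ exceed an absolute constant. The lower bound holds already on the Hamming cube, and it is attained by a map into $l_1^k$.

—For every fixed distortion there is $c>0$ such that a metric sketch of $n$-bit Hamming distance with $\delta\le c/\log n$ needs $\Omega(n)$ bits.

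—For $l_p^n$ with fixed $1<p<2$ and fixed distortion $D\ge2$, the smallest size is $\Theta(\delta^{-1/(p-1)})$ once $n$ exceeds a suitable power of $1/\delta$. Here no nonlinear map beats stable projections by more than a constant factor.

—Under the same conditions on $D$ and $n$, the distance $\|x-y\|_1^\beta$ needs size $\Theta(\delta^{-\beta/(1-\beta)})$ for fixed $1/2<\beta<1$. For $\beta\le1/2$, size $O(\log(1/\delta))$ suffices.

General Terms: Algorithms, Theory

Additional Key Words and Phrases: sketching, dimensionality reduction, lower bounds, doubling metrics, Markov chains

## 1. INTRODUCTION

A sketch replaces each point $x$ by a short summary $C(x)$, so that an estimator $F(C(x),C(y))$ approximates the distance between $x$ and $y$. Indyk [2006] showed that $O(\log(1/\delta)/\epsilon^2)$ stable projections suffice to estimate an $l_p$ distance, $0<p\le 2$, within a factor $1+\epsilon$ with probability $1-\delta$. For $l_1$ his estimator is a median. He noted that this is a drawback: the sketches do not form a normed space, so many geometric algorithms cannot be run on them. As a partial remedy, he measured Cauchy projections in the $l_1$ norm. This makes contraction very unlikely, but his bound on the probability of expansion is only a constant.

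We ask how much any other remedy could achieve. We allow $C$ to be an arbitrary random map, and we ask only that $F$ be a metric. The size of the sketch is the doubling dimension of this metric. We find that the triangle inequality alone makes the dependence on $\delta$ doubly exponentially worse for $l_1$, and exponentially worse for $l_p$ with $1<p<2$. All our lower bounds hold even if each distance may be contracted with probability $1/2$.

**Constant distortion in $l_1$.** The theorem of Brinkman and Charikar [2005], with a union bound, shows that maps into $l_1^k$ need $k$ polynomial in $1/\delta$. For *linear* maps into $l_1^k$, the results of Wang and Woodruff [2019] give $k\ge 2^{\Omega(\sqrt{1/\delta})}$, as noted by Li, Woodruff and Yasuda [2021]. Neither bound applies to other metrics on the sketches. Such metrics have been sought: the estimators of [Li et al. 2007] are not metrics, and Casey [2019] found a metric on Cauchy projections that approximates a concave function of the distance.

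We show that every metric sketch of $\{0,1\}^n$ with distortion $D$ has size
$$\Omega\big(\min\{n/D^2,\ 2^{\Omega(1/(\delta D))}\}\big)$$
(Theorem 1). Thus, for fixed $D$ and $k=o(n)$, no change of map or target brings the expansion probability in Indyk's theorem below order $1/\log k$. Cauchy projections reach this order.

**Distortion close to one.** Li, Woodruff and Yasuda [2021] gave a linear map into $l_1^k$ with distortion $1+\epsilon$ and $k=\exp(\tilde O(1/(\epsilon\delta)))$. We determine the answer for arbitrary maps. When $\epsilon$ and $\delta$ are small and $n$ is large, it is
$$k=(1/\epsilon)^{\Theta(1/\delta)}.$$
So the size can be polynomial in $1/\epsilon$, but the degree of the polynomial must grow linearly with $1/\delta$. The lower bound (Theorem 2) is our main result. The matching construction is Theorem 3.

**Other norms and weaker triangle inequalities.** For $1<p<2$, stable projections map $l_p$ into $l_1$ in dimension polynomial in $1/\delta$. The idea goes back to Johnson and Schechtman [1982]; see [Feng and Woodruff 2026] for a recent use. Theorem 1 shows that the resulting exponent $1/(p-1)$ is optimal among all metric sketches when $n$ is large. It also covers estimators $F$ of the $l_1$ distance for which only a power $F^\beta$ is a metric. The size is polynomial in $1/\delta$ for $1/2<\beta<1$, and it drops to $O(\log(1/\delta))$ at $\beta=1/2$.

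**Techniques.** We run a random walk on the cube and follow its image in the sketch space. This is the method of Markov type [Ball 1992; Linial et al. 2002], which was developed for doubling spaces in [Naor et al. 2006; Ding et al. 2013]. Like the latter papers, we use the forward and backward martingales of Lyons and Zheng [1988]. The principle that a reversible walk cannot move quickly in a small space goes back to Varopoulos [1985] and Carne [1985].

Those results need bounded steps, or steps with bounded moments. A sketch provides neither, since its errors may be arbitrarily large. We get around this in two ways. In Section 3 we clip the increments at every dyadic time scale and control the differences between adjacent scales. In Section 4 we prove a deterministic inequality about the increasing pairs of a real sequence. Its factor $\log(1/\epsilon)$ comes from an exact identity for the roots of a polynomial.

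## 2. PRELIMINARIES

**Metric sketches.** A metric space has *dimension at most* $k$ if every ball of radius $2r$ is covered by $2^k$ balls of radius $r$. We always take $k\ge1$. A space with $2^k$ points has dimension at most $k$. By comparing volumes, $\Re^k$ has dimension $O(k)$ under any norm, and also under the metrics $\sum_j|u_j-v_j|^\alpha$ and $\|u-v\|_2^\alpha$ for fixed $0<\alpha\le1$.

A *metric sketch of size $k$* for a metric space $(V,d)$ is a random pair, consisting of a metric space $(M,F)$ of dimension at most $k$ and a map $C:V\to M$. We write
$$\rho(x,y)=F(C(x),C(y)).$$
Let $D\ge1$ and $0<\delta\le1/2$. We call it a *$(D,\delta)$-sketch* if for all $x,y\in V$
$$\Pr[\rho(x,y)<d(x,y)]\le\delta,\qquad \Pr[\rho(x,y)>D\,d(x,y)]\le\delta .$$
In a *weak* $(D,\delta)$-sketch, the first probability need only be at most $1/2$.

We write $|x-y|$ for Hamming distance. For $0<\alpha\le\min\{1,p\}$, the function $\|x-y\|_p^\alpha$ is a metric. On $\{0,1\}^n$ it equals $|x-y|^\beta$, where $\beta=\alpha/p$.

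**Reversible walks.** A stationary Markov chain $X_0,\dots,X_T$ on a finite set is *reversible* if $X_T,\dots,X_0$ has the same distribution. The *cube walk* starts at a uniform point of $\{0,1\}^n$ and flips one uniformly chosen coordinate per step. It is stationary and reversible, and $|X_s-X_t|\le|s-t|$. We always take it to be independent of the sketch.

CLAIM 1. *For the cube walk, $E[\,T-|X_0-X_T|\,]\le T^2/n$.*

PROOF. The quantity $T-|X_0-X_T|$ is at most twice the number of steps that repeat an earlier coordinate. The expected number of such steps is at most $\binom T2/n$. □

**Test functions.** We probe the sketch space by distances to random subsets, as in [Bourgain 1985].

LEMMA 1. *Let $\rho$ be induced on a finite set $V$ by a map into a space of dimension at most $k$. Let $R>0$, $0<\gamma\le1/2$ and $\kappa=6k\ln(1/\gamma)$. There is a random function $h:V\to[0,R]$, 1-Lipschitz for $\rho$, such that whenever $\rho(u,v)\ge R$,*
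$$\Pr[h(v)-h(u)\ge(1-\gamma)R]\ge e^{-\kappa}.$$

PROOF. Take a maximal subset of $V$ whose pairwise distances exceed $\gamma R/2$, and call it the net. A ball of radius $R$ is covered by at most $K=(8/\gamma)^k$ balls of radius $\gamma R/4$, so it contains at most $K$ net points. Put each net point in a set $Y$ independently with probability $1/(2K)$. Let $h(w)=\min\{\rho(w,Y),R\}$.

Choose a net point $u'$ within $\gamma R/2$ of $u$. Then $\rho(u',v)\ge(1-\gamma/2)R$. With probability at least $1/(4K)\ge\gamma^{6k}$, the set $Y$ contains $u'$ and contains no point at distance less than $(1-\gamma/2)R$ from $v$. In that case $h(u)\le\gamma R/2$ and $h(v)\ge(1-\gamma/2)R$. □

**Other notation.** Let $h$ be as in Lemma 1, independent of a chain $X_0,\dots,X_T$ on $V$. Fix a path of the chain, and let $S_h$ be a quantity depending on $h$. If $\rho(X_0,X_T)\ge R$, we write $\langle S_h\rangle$ for the expectation over $h$, conditioned on
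$$h(X_T)-h(X_0)\ge(1-\gamma)R.$$
This event has probability at least $e^{-\kappa}$. If $\rho(X_0,X_T)<R$, we put $\langle S_h\rangle=0$.

We write $z_+=\max\{z,0\}$. Implied constants may depend on $p$, $\alpha$ and $\beta$.

## 3. LOWER BOUNDS FOR ARBITRARY DISTORTION

We proceed in three steps. In the first two, $\rho$ is fixed and is as in Lemma 1, and $X$ is any stationary reversible chain on $V$.

**Sums that change sign under reversal.** Let $T=Nm$, and cut the path into blocks $B_i=(X_{(i-1)m},\dots,X_{im})$ for $i=1,\dots,N$. A function of a block is *odd* if reversing the block changes its sign. The next lemma says that a sum of odd functions stays small even when $h$ is selected after seeing the path.

LEMMA 2. *For each $h$, let $a_h$ be an odd function with $|a_h|\le b\chi$. Here $b>0$, and $\chi$ is a $\{0,1\}$-valued function of the block that does not depend on $h$. Let $q=E\chi(B_1)$ and $S_h=\sum_i a_h(B_i)$. Then*
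$$E\langle S_h\rangle_+\le4b\min\{Nq,\sqrt{\kappa Nq}\}.$$

PROOF. The bound $bNq$ is immediate, so assume $Nq\ge\kappa$. Set $\lambda=b^{-1}\sqrt{\kappa/(Nq)}$, so that $\lambda b\le1$. Fix $h$, and define
$$\mu(x)=E[a_h(B_1)\mid X_0=x],\qquad \nu(x)=E[\chi(B_1)\mid X_0=x],\qquad Q=\lambda^2b^2\sum_{i=0}^N\nu(X_{im}).$$
Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$E[e^{\pm\lambda a_h(B_1)}\mid X_0=x]\le\exp\big(\pm\lambda\mu(x)+\lambda^2b^2\nu(x)\big).$$
Apply this block by block, with the plus sign to the path and with the minus sign to the reversed path. Reversal turns $S_h$ into $-S_h$, so
$$E\exp\Big(\lambda S_h-\lambda\sum_{i=0}^{N-1}\mu(X_{im})-Q\Big)\le1,\qquad E\exp\Big(\lambda S_h+\lambda\sum_{i=1}^{N}\mu(X_{im})-Q\Big)\le1 .$$
By Cauchy–Schwarz, the geometric mean of these two variables has expectation at most 1. All the terms $\mu$ cancel in it except the first and last, and $\lambda|\mu|\le1$. Hence $E\exp(\lambda S_h-Q)\le e$.

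Let $Z=E_h\exp(\lambda S_h-Q)$. This is a function of the path, and $EZ\le e$. Note that $Q$ does not depend on $h$. If $\rho(X_0,X_T)\ge R$, Jensen's inequality gives $\exp(\lambda\langle S_h\rangle-Q)\le e^\kappa Z$. Since $\ln Z\le Z/e$, we have in all cases
$$\lambda\langle S_h\rangle_+\le\kappa+Z/e+Q .$$
Finally, $EQ=\lambda^2b^2(N+1)q\le2\kappa$ and $\kappa\ge 1$. Therefore $E\langle S_h\rangle_+\le4\kappa/\lambda=4b\sqrt{\kappa Nq}$. □

**A displacement bound without moments.** Let $\phi(s)=\min\{s,\sqrt{ks}\}$. This function is increasing and concave.

LEMMA 3. *Let $T=2^J$, let $0<r_0\le\dots\le r_J$, and put $\delta_j=\Pr[\rho(X_0,X_{2^j})>r_j]$. For $0<R\le r_J$,*
$$R\cdot\Pr[\rho(X_0,X_T)\ge R]=O\Big(r_0\sqrt{kT}+\sum_{j=1}^J\min\{r_j,R\}\,\phi\big(2^{J-j}(\delta_j+\delta_{j-1})\big)\Big).$$

PROOF. Take $h$ from Lemma 1 with $\gamma=1/2$, so that $\kappa=O(k)$. For a dyadic interval $I=[s,t]\subseteq[0,T]$ of length $2^j$, let $A_h(I)$ be the point of $[-r_j,r_j]$ nearest to $h(X_t)-h(X_s)$. Call $I$ *bad* if $\rho(X_s,X_t)>r_j$. If $I$ is not bad, then $A_h(I)=h(X_t)-h(X_s)$ for every $h$.

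For $j=0$, let $a_h(I)=A_h(I)$. For $j\ge1$, let
$$a_h(I)=A_h(I)-A_h(I')-A_h(I''),$$
where $I'$ and $I''$ are the halves of $I$. These are odd functions of the path on $I$.

For $j=0$ we have $|a_h(I)|\le r_0$. For $j\ge1$ we have $|a_h(I)|\le3\min\{r_j,R\}$, and $a_h(I)=0$ unless one of $I,I',I''$ is bad. The latter event does not depend on $h$, and has probability at most $\delta_j+2\delta_{j-1}$.

The sum of $a_h(I)$ over all dyadic intervals telescopes to $A_h([0,T])$. If $\rho(X_0,X_T)\ge R$, then $\langle A_h([0,T])\rangle\ge R/2$. Thus
$$\frac R2\Pr[\rho(X_0,X_T)\ge R]\le\sum_{j=0}^JE\Big\langle\sum_{|I|=2^j}a_h(I)\Big\rangle_+ .$$
Now apply Lemma 2 to each term, with $m=2^j$. □

**Application to the cube.** We can now prove the first lower bound.

THEOREM 1. *For each $\beta\in(1/2,1]$ there is $c>0$ such that every weak $(D,\delta)$-sketch of $(\{0,1\}^n,|x-y|^\beta)$ has size*

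—$k\ge c\min\{n/D^2,\ e^{c/(\delta D)}\}$, *if $\beta=1$;*

—$k\ge c\min\{n^{2\beta-1}/D^2,\ (\delta^\beta D)^{-1/(1-\beta)}\}$, *if $\beta<1$.*

PROOF. Let $\eta=\delta D^{1/\beta}$. Since $k\ge1$, we may assume $\eta\le1$ and $n\ge8$. Let $T=2^J$ be the largest power of two not exceeding $n/4$. Put $R=(T/2)^\beta$ and $r_j=D2^{j\beta}$, and run the cube walk.

By Claim 1, $|X_0-X_T|\ge T/2$ with probability at least $1/2$. Hence $\rho(X_0,X_T)\ge R$ with probability at least $1/4$, over the walk and the sketch. Also, each $\delta_j$ has expectation at most $\delta$ over the sketch.

Apply Lemma 3 to each outcome of the sketch, average using the concavity of $\phi$, and divide by $T^\beta$. With $u_j=2^{J-j}/D^{1/\beta}$, we obtain
$$D\sqrt k\,T^{1/2-\beta}+\sum_j\min\{1,u_j^{-\beta}\}\,\phi(\eta u_j)=\Omega(1).$$
If the first term is $\Omega(1)$, then $k=\Omega(n^{2\beta-1}/D^2)$. Otherwise the sum is $\Omega(1)$. The $u_j$ form a geometric sequence, and we split the sum into three ranges.

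—Terms with $u_j\le1$ contribute $O(\eta)$.

—Terms with $1<u_j\le k/\eta$ equal $\eta u_j^{1-\beta}$. They contribute $O(\eta^\beta k^{1-\beta})$ if $\beta<1$, and $O(\eta\ln(ek/\eta))$ if $\beta=1$.

—Terms with $u_j>k/\eta$ equal $\sqrt{k\eta}\,u_j^{1/2-\beta}$. Since $\beta>1/2$, they contribute $O(\eta^\beta k^{1-\beta})$.

For $\beta<1$ we conclude that $\eta^\beta k^{1-\beta}=\Omega(1)$, which is the claimed bound. For $\beta=1$ we get $k\ge(\eta/e)e^{c'/\eta}$ for a constant $c'>0$. This is $\Omega(e^{c'/(2\eta)})$. □

The case $\beta=1$ gives the bound of $\Omega(n)$ bits stated in the abstract. The case $\beta=1/p$ gives $k=\Omega(\delta^{-1/(p-1)})$ for $l_p^n$ at fixed distortion, whenever $n^{2/p-1}\ge\delta^{-1/(p-1)}$.

## 4. DISTORTION CLOSE TO ONE IN $L_1$

THEOREM 2. *Let $0<\epsilon\le1/1600$ and $0<\delta\le1/200$. Every weak $(1+\epsilon,\delta)$-sketch of the Hamming cube $\{0,1\}^n$ has size*
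$$k=\Omega\left(\frac{\min\{\epsilon n,\ (1/\epsilon)^{1/(140\delta)}\}}{\ln(1/\epsilon)}\right).$$

The idea is as follows. Along the walk, some test function grows at nearly the greatest speed that correct estimates allow. By Lemma 2, it nevertheless fails to grow on a constant fraction of the steps. We show that it must then exceed the speed limit on many time intervals, when an interval of length $t$ is counted with weight $1/t$. This weighting is suggested by the formula of Spitzer [1956] for sums of independent variables, but our inequality holds for every sequence.

We start with an identity. It rests on the classical relation between the discriminant of a polynomial and its critical points.

CLAIM 2. *For reals $z_1<\dots<z_N$, let*
$$f^-(x)=\sum_{z_i<x}\frac1{x-z_i},\qquad f^+(x)=\sum_{z_i>x}\frac1{z_i-x}.$$
*Then $\int_\Re\min\{f^-(x),f^+(x)\}\,dx=N\ln N$.*

PROOF. The integrand vanishes outside $[z_1,z_N]$. Let $P(x)=\prod_i(x-z_i)$, so that $P'/P=f^--f^+$. On $(z_j,z_{j+1})$, the function $f^-$ decreases from infinity and $f^+$ increases to infinity. They meet at one point $c_j$, and $c_1,\dots,c_{N-1}$ are the roots of $P'$. The integral over this interval is
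$$\int_{z_j}^{c_j}f^++\int_{c_j}^{z_{j+1}}f^-=\sum_{i>j}\ln\frac{z_i-z_j}{z_i-c_j}+\sum_{i\le j}\ln\frac{z_{j+1}-z_i}{c_j-z_i}.$$
Summing over $j$ gives
$$\sum_{i=1}^N\ln\frac{\prod_{i'\ne i}|z_i-z_{i'}|}{\prod_j|z_i-c_j|}.$$
Each of these ratios equals $N$, because $\prod_{i'\ne i}(z_i-z_{i'})=P'(z_i)=N\prod_j(z_i-c_j)$. □

An *ascent* of a real sequence $v_0,\dots,v_T$ is a pair $s<t$ with $v_s<v_t$. Its *weight* is $1/(t-s)$.

LEMMA 4. *Let $G$ be a nonempty set of indices $s$ with $v_s-v_{s+1}\ge1$. Suppose that all the values $v_s$ and $v_{s+1}$, for $s\in G$, lie in one interval of length $\Lambda$. Then the total weight $W$ of the ascents satisfies*
$$W\ge\frac{|G|}2\ln\frac{|G|}\Lambda .$$

PROOF. Let $w_t^{\rm out}$ be the total weight of the ascents that start at $t$, and $w_t^{\rm in}$ that of the ascents that end at $t$. For a real level $y$, let
$$G_y=\{s\in G:\ v_s-1<y<v_s\},\qquad N(y)=|G_y|.$$
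Thus $v_s>y>v_{s+1}$ for $s\in G_y$. Define $f^-$ and $f^+$ from the points $s+1/2$, $s\in G_y$. Consider $t\in\{0,\dots,T\}$ and a real $x$ with $|x-t|<1/2$.

Suppose $v_t\ge y$. Every $s\in G_y$ with $s+1/2<x$ has $s+1\le t$ and $v_{s+1}<v_t$. So $(s+1,t)$ is an ascent, and its weight is at least $1/(x-s-1/2)$. Hence $f^-(x)$ is at most the total weight of these ascents.

Suppose instead that $v_t<y$. Every $s\in G_y$ with $s+1/2>x$ has $s\ge t$ and $v_t<v_s$. So $(t,s)$ is an ascent, and its weight is at least $1/(s+1/2-x)$. Hence $f^+(x)$ is at most the total weight of these ascents.

Integrate over $x$, sum over $t$, and use Claim 2. With the convention $0\ln0=0$, this gives
$$N(y)\ln N(y)\le\sum_{s\in G_y}(w_{s+1}^{\rm out}+w_s^{\rm in}).$$
Each $s\in G$ belongs to $G_y$ for a set of levels of measure 1. Therefore $\int N\ln N\,dy\le2W$ and $\int N\,dy=|G|$. Since $N$ is supported on an interval of length $\Lambda$, Jensen's inequality gives $\int N\ln N\,dy\ge|G|\ln(|G|/\Lambda)$. □

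PROOF OF THEOREM 2. Put $D=1+\epsilon$, $\kappa=6k\ln(1/\epsilon)$ and $T=\lceil40000\kappa\rceil$. Since $T=O(k\ln(1/\epsilon))$, we are done if $T>\epsilon n$. So assume $T\le\epsilon n$, and run the cube walk for $T$ steps. Let $R=(1-10\epsilon)T$. For each outcome of the sketch, take $h$ from Lemma 1 with $\gamma=\epsilon$.

Call a pair $s<t$ *bad* if $\rho(X_s,X_t)>D(t-s)$. Each pair is bad with probability at most $\delta$. Consider four events, determined by the sketch and the walk.

(1) *$\rho(X_0,X_T)\ge R$.* By Claim 1, $|X_0-X_T|\ge R$ with probability at least $0.9$. So this event has probability at least $0.45$.

(2) *The sum of $1/(t-s)$ over the bad pairs is at most $10\delta T\ln(eT)$.* The expectation of this sum is at most $\delta T\ln(eT)$.

(3) *There are at most $T/10$ indices $s\in\{0,\dots,T-1\}$ for which $(0,s)$ or $(s+1,T)$ is a bad pair.* Their expected number is at most $2\delta T\le T/100$.

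(4) *$\big\langle\sum_{s<T}\operatorname{sign}(h(X_{s+1})-h(X_s))\big\rangle\le T/5$.* By Lemma 2 with $m=b=\chi=1$, the positive part of the left side has expectation at most $4\sqrt{\kappa T}\le T/50$.

By Markov's inequality, each of (2), (3) and (4) fails with probability at most $0.1$. Fix an outcome in which all four events hold. By (1) and (4), there is a 1-Lipschitz function $h$ with
$$h(X_T)-h(X_0)\ge(1-\epsilon)R$$
whose sum of signs is at most $T/5$. It increases on at most $0.6T$ steps, so $h(X_{s+1})\le h(X_s)$ for at least $0.4T$ indices $s$. Remove the indices counted in (3), and call the remaining set $G$. Then $|G|\ge0.3T$.

Let $v_t=h(X_t)/D-t$. Every ascent of $v$ is a bad pair, since $h$ is 1-Lipschitz. For $s\in G$ we therefore have
$$v_0\ge v_s,\qquad v_s-v_{s+1}\ge1,\qquad v_{s+1}\ge v_T.$$
Moreover,
$$v_0-v_T\le T\Big(1-\frac{(1-\epsilon)(1-10\epsilon)}{1+\epsilon}\Big)\le12\epsilon T .$$
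Lemma 4 with $\Lambda=12\epsilon T$, together with (2), gives
$$10\delta T\ln(eT)\ge0.15\,T\ln\frac1{40\epsilon}\ge0.075\,T\ln\frac1\epsilon .$$
The last step uses $\epsilon\le1/1600$. Hence $eT\ge(1/\epsilon)^{1/(140\delta)}$, and the theorem follows. □

## 5. MATCHING SKETCHES

### 5.1 A nonlinear map into $l_1$

The construction combines two known devices. Random parities estimate distances at one scale [Kushilevitz et al. 2000]. Widely spaced scales with a random shift are used, for linear sketches, by Li, Woodruff and Yasuda [2021]. Nonlinear embeddings for a bounded range of distances appear in [Bartal and Gottlieb 2016].

THEOREM 3. *For $0<\epsilon\le1$ and $0<\delta\le1/2$, there is a $(1+\epsilon,\delta)$-sketch of $l_1^n$ whose sketch space is $l_1^k$, with $k=(2/\epsilon)^{O(1/\delta)}$.*

PROOF. A *parity at scale $R$* is the following random function $\sigma:\Re^n\to\{0,1\}$. Place an independent Poisson process of rate $1/R$ on each coordinate axis. Let $\sigma(x)$ be the parity of the number of points between $0$ and $x_l$ on axis $l$, summed over $l$. If $\|x-y\|_1=\lambda R$, then
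$$\Pr[\sigma(x)\ne\sigma(y)]=(1-e^{-2\lambda})/2\in[\lambda(1-\lambda),\lambda].$$

Let $\gamma=\epsilon/10$ and $k>\gamma^{-3}$. Choose $u$ uniformly from $[0,1]$, and put $R_i=k^{i+u}$ for all integers $i$. Take independent parities $\sigma_{ij}$ at scale $R_i$, for $j=1,\dots,k$, and define
$$C(x)_j=\frac1k\sum_iR_i\,\sigma_{ij}(x).$$
Almost surely this converges for every $x$. Indeed, by the Borel–Cantelli lemma, only finitely many of the processes with $i>0$ meet any given bounded interval.

Fix $x,y$ at distance $d>0$. Let $i$ be the index for which $\lambda=d/R_i$ lies in $(1/k,1]$. The variable $\lambda$ has density $1/(\lambda\ln k)$ on this interval. So, except with probability $3\ln(1/\gamma)/\ln k$, we have $\gamma^{-2}/k\le\lambda\le\gamma$. Condition on such a value of $\lambda$, and split $C(x)-C(y)$ by scales.

—The scales above $i$ contribute zero, except with probability at most $k\sum_{l\ge1}\lambda k^{-l}\le2\lambda$.

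—The scales below $i$ contribute a vector of norm at most $2R_i/k=2d/(\lambda k)\le\gamma d$.

—Scale $i$ contributes a vector whose norm is $R_i/k$ times a binomial variable with mean between $(1-\gamma)\lambda k$ and $\lambda k$. By the Chernoff bound, this norm lies between $(1-2\gamma)d$ and $(1+\gamma)d$, except with probability at most $2e^{-\gamma^2\lambda k/4}$.

Hence $\|C(x)-C(y)\|_1$ lies between $(1-3\gamma)d$ and $(1+3\gamma)d$, except with probability at most
$$\frac1{\ln k}\Big(3\ln\frac1\gamma+\int_{\gamma^{-2}/k}^{\gamma}\big(2\lambda+2e^{-\gamma^2\lambda k/4}\big)\frac{d\lambda}\lambda\Big)=\frac{3\ln(1/\gamma)+O(1)}{\ln k}.$$
This is at most $\delta$ for a suitable $k=(2/\epsilon)^{O(1/\delta)}$. Finally, divide $C$ by $1-3\gamma$, and note that $(1+3\gamma)/(1-3\gamma)\le1+\epsilon$. □

COROLLARY 1. *Let $0<\epsilon\le1$, and let $n$ and $1/\delta$ exceed a sufficiently large absolute constant. The smallest size $k$ of a $(1+\epsilon,\delta)$-sketch of $l_1^n$, or of the Hamming cube $\{0,1\}^n$, satisfies*
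$$\log k=\Theta\big(\min\{\log n,\ \delta^{-1}\log(2/\epsilon)\}\big).$$

PROOF. For the upper bound, use Theorem 3 or the identity map. For the lower bound, use Theorem 1 if $\epsilon\ge1/1600$. Otherwise apply Theorem 2 with $\epsilon'=\max\{\epsilon,n^{-1/2}\}$. It gives
$$k=\Omega\big(\min\{\sqrt n/\ln n,\ (1/\epsilon')^{1/(280\delta)}\}\big),$$
which implies the claim for either value of $\epsilon'$. □

### 5.2 Stable projections

We now check that known maps match the dependence on $\delta$ and $D$ in Theorem 1, up to additive terms polylogarithmic in $1/\delta$. The maps and the tail estimates are standard. We include the calculation to identify the exponents.

THEOREM 4. *Let $0<p<2$, $0<\alpha\le\min\{1,p\}$, $\beta=\alpha/p$ and $D\ge2$. The metric $\|x-y\|_p^\alpha$ on $\Re^n$ has a $(D,\delta)$-sketch of size*

—$O\big(e^{O(1/(\delta D))}+\log^4(1/\delta)\big)$, *if $p=\alpha=1$;*

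—$O\big((\delta^\beta D)^{-1/(1-\beta)}+\log(1/\delta)\big)$, *if $1/2<\beta<1$;*

—$O(\log(1/\delta))$, *if $\beta\le1/2$.*

PROOF. In the first two cases, let $C$ be a $k\times n$ matrix of independent symmetric $p$-stable entries, as in [Indyk 2006]. Let $F(u,v)=\tau^{-1}\sum_j|u_j-v_j|^\alpha$, for a normalization $\tau$ chosen below. The ratio of the estimate to the true distance is distributed as $S/\tau$. Here $S$ is a sum of $k$ independent copies of $Z=|Y|^\alpha$, with $Y$ $p$-stable. We have $\Pr[Z>z]=O(z^{-1/\beta})$ [Zolotarev 1986].

Suppose $p=\alpha=1$. For $y\ge1$, the variable $\min\{Z,y\}$ has mean $(2/\pi)\ln y+O(1)$ and second moment $O(y)$. Take $\tau=\frac4{3\pi}k\ln k$, with $k$ above a large constant. Truncation at $y=k^{3/4}$ and the Chernoff bound give $\Pr[S<\tau]\le\exp(-\Omega(k^{1/4}))$. After truncation at $y=D\tau$, the sum has mean at most $0.9D\tau$. A union bound for the truncation and Chebyshev's inequality then give
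$$\Pr[S>D\tau]=O(k/(D\tau))=O(1/(D\ln k)).$$

Suppose $1/2<\beta<1$. Let $\mu=EZ$ and $\tau=3k\mu/4$. Truncation at a large constant and the Chernoff bound give $\Pr[S<\tau]\le e^{-\Omega(k)}$. For the upper tail we follow Fuk and Nagaev [1971]. Put $t=D\tau-k\mu$, which is at least $Dk\mu/4$. Fix $\theta\in(1,1/\beta)$, and let $r=1/(\beta(\theta-1))$ and $y=t/r$. After truncation at $y$, the second moments of the summands add up to $U=O(ky^{2-\theta})$. By the inequality of Bennett [1962], the truncated sum exceeds its mean by $t$ with probability at most $(eU/(ty))^{t/y}$. Since $t=\Omega(k)$,
$$\Pr[S>D\tau]\le k\Pr[Z>y]+\big(O(k/t^\theta)\big)^r=O(kt^{-1/\beta})=O(k^{1-1/\beta}D^{-1/\beta}).$$
In both cases the stated size makes each failure probability at most $\delta$.

Suppose finally that $\beta\le1/2$. The metric $\|x-y\|_p^{p/2}$ embeds isometrically in Hilbert space [Schoenberg 1938]. Follow this nonlinear embedding by a Gaussian projection to $O(\log(1/\delta))$ dimensions [Johnson and Lindenstrauss 1984]. With probability $1-\delta$, a given distance is preserved within a factor $4/3$ in either direction. Let $F(u,v)=(\frac43\|u-v\|_2)^{2\beta}$, which is a metric because $2\beta\le1$. The distortion is at most $16/9$. □

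## 6. DISCUSSION AND OPEN PROBLEMS

### 6.1 Scope of the lower bounds

The proofs test a sketch only on pairs of positions of the cube walk. They therefore apply to maps designed with full knowledge of the point set and of the distribution of the tested pairs. Theorem 1 also passes to every metric space that contains Hamming cubes with bounded distortion. Lemma 3 uses no property of the cube, so it can be applied to other spaces in which a stationary reversible walk moves faster than diffusion.

### 6.2 Open problems

We have not determined the constant in the exponent of $(1/\epsilon)^{\Theta(1/\delta)}$. As $\epsilon$ and $\delta$ tend to zero, our proofs place it between $1/140$ and $3$. We did not optimize either value.

For $1<p<2$ two questions remain. The first is the dependence on $\epsilon$ when the distortion is $1+\epsilon$. The second is the range where $\delta$ is very small compared with $1/n$. There Theorem 1 gives $\Omega(n^{2/p-1})$ at fixed distortion, and we do not know whether this exponent is optimal.
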